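\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathcal{K}}
\newcommand{\risk}{\mathcal{R}_n}
\newcommand{\vb}{\tilde\pi}
\newcommand{\edges}{\mathcal{E}}
\newtheorem{defn}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}
\title[Risk Bounds for Markov Models without Mixing]{Logarithm-Free Risk Bounds on Variational Tempered Posteriors for Markov Models without Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Posterior distributions over the parameters of a Markov model are often replaced by variational approximations. Banerjee, Rao and Honnappa bounded the R\'enyi risk of these approximations at the rate $n^{-1/2}$ per observation, for mixing chains and likelihood powers below one. We obtain the rate $1/n$, for every positive power and without mixing. Our bound depends instead on a replication cost, the negative log-probability that an independent trajectory carries the same information as the observed one, up to a factor of two. This cost is bounded in probability for regular models of Harris recurrent chains, for all scalar Gaussian autoregressions of order one, and for all non-explosive vector ones. For chains on $k$ states, the risk per observation is $O((k^2+\log(1/\epsilon))/n)$ with probability $1-\epsilon$, uniformly over all transition matrices. This closes a logarithmic gap between the known minimax upper and lower bounds. We also show that the linear dependence on the replication cost cannot be improved.
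\end{abstract}
\maketitle

\section{Introduction}
This paper studies the risk of variational Bayes (VB) when the data are a single trajectory of a Markov chain. A tempered posterior combines a prior with the likelihood raised to a power $\alpha$. VB replaces it by the nearest member, in Kullback-Leibler (KL) divergence, of a tractable family. The risk $\risk$ of the approximation is the average, under it, of the R\'enyi divergence between the fitted and the true laws of the whole trajectory.

For independent data and $\alpha<1$, Alquier and Ridgway~\cite{AR} bounded this risk under a prior mass condition; see also~\cite{BPY,YPB,ZG}. Banerjee, Rao and Honnappa~\cite{BRH} extended the analysis to Markov chains. Their main results (Theorems 2.1, 3.1 and 4.1--4.3 there) give $\risk=O_P(\sqrt n)$ at best, for chains that have Lipschitz log-likelihoods and are strongly mixing or geometrically ergodic. Part of this is slack that existing tools remove. Applied to the trajectory as one observation, the bound in expectation of~\cite{AR} gives $O(d\log n)$ in smooth $d$-dimensional models whose information grows polynomially. The path-space coding bounds of~\cite{Nembe} carry a similar logarithm. The benchmark is therefore $d\log n$.

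Two recent papers come closest to ours. Khribch and Alquier~\cite{KA} remove the logarithm for independent observations and $\alpha<1$, provided that the KL divergence is at most a constant multiple of the R\'enyi divergence. For trajectory laws, no such constant exists uniformly in $n$ even in the explosive scalar autoregression. Bensimon, Kontorovich and Wolfer~\cite{BKW} estimate irreducible finite chains in R\'enyi divergence rate without mixing assumptions, with upper and lower bounds that differ by a logarithm. There are also asymptotic normality results for VB under local asymptotic normality~\cite{WB}, a condition that excludes chains whose information remains random in the limit.

Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:main}, is a finite-sample bound of order $d+\Gamma_n+\log(1/\epsilon)$, where $\Gamma_n$ is the replication cost of the trajectory. It holds for every $\alpha>0$, including standard VB. For mean-field and Gaussian families, it involves neither the prior mass of small balls nor the condition number of the information matrix.

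In Section~\ref{sec:rec} we return to Lipschitz Markov models. Under an identifiability condition, we show that Harris recurrence, positive or null, gives $\risk=O_P(1)$. Section~\ref{sec:nonerg} treats the three kinds of example in~\cite{BRH}, namely finite chains, birth-death chains and Gaussian linear models, with no recurrence at all. The bounds there are non-asymptotic and uniform in the true parameter. The one for finite chains matches the lower bound of~\cite{BKW}. Section~\ref{sec:lower} shows that neither the replication cost nor the identifiability condition can simply be dropped. All proofs are in the appendices.

\subsection{Notations and Definitions}
The data $X=(X_0,\dots,X_n)$ have law $P=P^{(n)}_{\theta_0}$, where $\theta_0$ lies in a convex set $\Theta$ of dimension $d\ge1$. Expectations are under $P$ unless indicated. With $p_\theta^{(n)}$ the density of $P_\theta^{(n)}$, let $r_n(\theta)=\log\{p^{(n)}_{\theta_0}(X)/p^{(n)}_\theta(X)\}$. The prior $\pi$ has a Lebesgue density on $\Theta$, also written $\pi$, with supremum $\bar\pi$. We write $\KL$ for the KL divergence.

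Given $\alpha>0$ and a family $\mathcal F$ of distributions on $\Theta$, the VB approximation to the tempered posterior is
\begin{equation}\label{eq:vb}
\vb\in\arg\min_{\rho\in\mathcal F}\Big\{\alpha\int r_n\,d\rho+\KL(\rho,\pi)\Big\}.
\end{equation}
We assume that a measurable minimizer with a finite objective value exists. The loss and the risk are
\[
D(\theta)=D_{1/2}(P_\theta^{(n)},P_{\theta_0}^{(n)})=-2\log\E e^{-r_n(\theta)/2},\qquad \risk=\int D\,d\vb .
\]
The order $1/2$ is no restriction, since $D_\beta\le\max\{1,\beta/(1-\beta)\}D_{1/2}$ for $0<\beta<1$~\cite{vEH}. The letters $C,c$ denote positive universal constants that may change between occurrences. We use $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, $\preceq$ for the semidefinite order, and $\|u\|_V^2=u^\top Vu$.

\begin{defn}[Contractible family]
The family $\mathcal F$ is contractible if it is closed under push-forward by the maps $T(\theta)=\theta_*+s(\theta-\theta_*)$, for all $\theta_*\in\Theta$ and $s\in(0,1)$.
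\end{defn}
The family of all distributions on $\Theta$ is contractible, and for it $\vb$ is the exact tempered posterior. So is the mean-field family of all product distributions on $\Theta$. When $\Theta=\mathbb R^d$, so are the Gaussian families with full, diagonal or isotropic covariance.

\subsubsection{Markov chains}
In Sections~\ref{sec:rec}--\ref{sec:lower}, $p^{(n)}_\theta(X)=\prod_{i=0}^np_\theta(X_i|X_{i-1})$, on a countable or Euclidean state space. Here $X_{-1}$ is a fixed auxiliary state, and $p_\theta(\cdot|X_{-1})$ is the initial density. In Sections~\ref{sec:nonerg} and~\ref{sec:lower} the initial distribution does not depend on $\theta$.

\section{A Logarithm-Free Bound for the R\'enyi Divergence}\label{sec:main}
This section allows arbitrary dependence. We begin with two elementary inequalities. The proofs in~\cite{AR,BRH} compare $\vb$ with a fixed $\rho_n\in\mathcal F$, at the price $\KL(\rho_n,\pi)$. We compare $\vb$ with a contracted copy of itself, at a price that does not depend on $n$.

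\begin{proposition}\label{prop:contract}
Let $\mathcal F$ be contractible and $T(\theta)=\theta_*+s(\theta-\theta_*)$, where $s\in(0,1)$ and $\theta_*\in\Theta$ may depend on the data. If $r_n$ is bounded below and $\pi(T\theta)\ge e^{-b}\pi(\theta)$ on $\Theta$, then
\[
\int r_n\,d\vb\le\int r_n\circ T\,d\vb+\frac{d\log(1/s)+b}{\alpha}.
\]
\end{proposition}
This is a variational relative of the bound $\int(U-\min U)e^{-U}\le d$ for log-concave densities $e^{-U}$; see~\cite{BM}. The second inequality, a standard consequence of Jensen's, controls the loss through any one set of trajectories.

\begin{proposition}\label{prop:transfer}
If $P(A)>0$, then $D(\theta)\le2\log\{1/P(A)\}+\E[r_n(\theta)\mid A]$ for all $\theta\in\Theta$.
\end{proposition}

We will take $A$ to be the set of trajectories that are about as informative as the observed one. Information is measured by the matrix in the next assumption.

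\begin{assumption}\label{ass:canon}
We have $r_n=K_n+Z_n$, where $K_n$ and $Z_n$ are continuous random functions that vanish at $\theta_0$. There is a random matrix $V_n=V_n(X)\succeq0$ such that, for all $\theta,\theta'\in\Theta$ and $\lambda\in\mathbb R$,
\[
\E\exp\Big\{\lambda\big(Z_n(\theta)-Z_n(\theta')\big)-\frac{\lambda^2}2\|\theta-\theta'\|_{V_n}^2\Big\}\le1 .
\]
\end{assumption}
This is the canonical assumption for self-normalized processes~\cite{dlP}. In our applications $K_n$ is the sum of the one-step KL divergences along the trajectory, and $Z_n$ is a martingale. Since $V_n$ is random, two moments suffice, as Section~\ref{sec:rec} shows.

\begin{defn}[Replication cost]
Fix $\kappa\ge1$. Let $\Omega_\kappa$ be the set of trajectories for which $V_n\succ0$ and
\[
\kappa^{-1}\|\theta-\theta_0\|_{V_n}^2\le K_n(\theta)\le\kappa\|\theta-\theta_0\|_{V_n}^2\quad\text{for all }\theta\in\Theta.
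\]
Write $\omega\sim\omega'$ if both trajectories lie in $\Omega_\kappa$ and $\frac12V_n(\omega)\preceq V_n(\omega')\preceq2V_n(\omega)$. With $X'$ an independent copy of $X$, the replication cost is
\[
\Gamma_n=-\log P(X'\sim X\mid X)\in[0,\infty].
\]
\end{defn}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:canon} holds, and let $\alpha>0$ and $\kappa\ge1$. Define $\mathcal C_n$ in either of the following ways.
\begin{enumerate}
\item[(a)] If $\mathcal F$ is contractible, and $b\ge0$ satisfies $\pi(\theta_0+s(\theta-\theta_0))\ge e^{-b}\pi(\theta)$ for all $\theta\in\Theta$ and $s\in(0,1)$, let $\mathcal C_n=b$.
\item[(b)] If $\mathcal F$ is arbitrary and $\bar\pi<\infty$, let
\[
\mathcal C_n=\inf_{\rho\in\mathcal F}\Big\{2\alpha\kappa\int\|\theta-\theta_0\|_{V_n}^2\rho(d\theta)+\KL(\rho,\pi)\Big\}-\frac12\log\det(\alpha V_n)+\log\bar\pi .
\]
\end{enumerate}
Then, for every $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,
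\begin{equation}\label{eq:main}
\risk\le C\kappa^3\Big(d+\Gamma_n+\log\frac1\epsilon\Big)+\frac{16\kappa^2}{\alpha}\big(d\log(4\kappa)+\mathcal C_n\big).
\end{equation}
The right-hand side is read as $+\infty$ when $\Gamma_n=\infty$.
\end{theorem}

In case (a), a uniform prior has $b=0$, and any quasi-concave prior admits $b=\log\{\bar\pi/\pi(\theta_0)\}$. In case (b), the infimum is the counterpart of conditions (i) and (iii) of~\cite[Theorem 2.1]{BRH}, and the log-determinant is now subtracted from it. The variance condition (ii), through which mixing enters that paper, is not needed. Nor is concavity of the log-likelihood.

The proof brackets $r_n$ between two quadratics, as Spokoiny~\cite{Spok} does with a deterministic information matrix. Here the matrix is random, and the independent trajectory serves two purposes. It provides a norm, independent of the data, in which to apply chaining. It also provides the set $A$ in Proposition~\ref{prop:transfer}.

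The replication cost is small whenever $V_n$ has a deterministic order of magnitude. No law of large numbers is required.

\begin{proposition}\label{prop:cost}
Suppose that $V_n$ takes values in a $p$-dimensional linear space of symmetric matrices. Let $G\succ0$ and $L\ge1$ be deterministic, with $P(\Omega_\kappa\cap\{G\preceq V_n\preceq LG\})\ge1-\eta$. Then $\Gamma_n\le p\log(5L)+\log(1/\eta)$ with probability at least $1-2\eta$.
\end{proposition}

\section{Recurrent Markov Data-Generating Models}\label{sec:rec}
We use the following version of the Lipschitz condition in~\cite[Assumption 3.1]{BRH}. It is stated for the Euclidean distance, with two conditional moments in place of $2+\delta$ moments.

\begin{assumption}\label{ass:lip}
The set $\Theta$ is compact. For each $x$, including $X_{-1}$, the densities $p_\theta(\cdot|x)$ have a common support, on which
\[
|\log p_\theta(y|x)-\log p_{\theta'}(y|x)|\le M(x,y)|\theta-\theta'|.
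\]
Moreover, $\int M(x,y)^2p_\theta(y|x)\,dy\le B(x)<\infty$ for all $\theta\in\Theta$.
\end{assumption}

Suppose that the chain under $\theta_0$ is Harris recurrent with a possibly infinite invariant measure $q$, or stationary and ergodic with marginal $q$. This includes stationary strongly mixing chains and geometrically ergodic chains. Integrable additive functionals then have a deterministic order of growth $a_n$, recalled in Appendix~\ref{app:markov}. One can take $a_n=n$ unless the chain is null recurrent.

\begin{theorem}\label{thm:rec}
For such a chain, let Assumption~\ref{ass:lip} hold with $\int B\,dq<\infty$. Suppose that
\begin{enumerate}
\item[(i)] for each $\theta\ne\theta_0$, the laws $p_\theta(\cdot|x)$ and $p_{\theta_0}(\cdot|x)$ differ for $x$ in a set of positive $q$-measure;
\item[(ii)] under $q(dx)p_{\theta_0}(y|x)dy$, the function $\log p_\theta(y|x)$ is almost everywhere differentiable at $\theta_0$, with nonsingular Fisher information;
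\item[(iii)] either case (a) of Theorem~\ref{thm:main} applies, or $\bar\pi<\infty$ and there are $\rho_n\in\mathcal F$ with $\int|\theta-\theta_0|^2d\rho_n=O(1/a_n)$ and $\KL(\rho_n,\pi)\le\frac d2\log a_n+O(1)$.
\end{enumerate}
Then, for every $\alpha>0$, $\risk=O_P(1)$; that is, $\lim_{t\to\infty}\limsup_nP(\risk>t)=0$.
\end{theorem}

In the normalization of~\cite{BRH}, the rate $\epsilon_n=\max(n^{-1/2},n^{\delta/2-1})$ becomes $1/n$. Conditions (i) and (ii) are not assumed there. Proposition~\ref{prop:log} shows that the Lipschitz condition alone cannot give a uniform bound below $\log n$.

Condition (iii) accommodates families that are not contractible. For instance, take the scalar linear model on $\Theta=[-1,1]$, with a fixed initial distribution and with the uniform prior and scaled Beta family of~\cite[Proposition 4.3]{BRH}. Here $M(x,y)=|xy|+x^2$. The measures $\rho_n$ constructed there have mean $\theta_0$, variance $O(1/n)$ and $\KL(\rho_n,\pi)\le\frac12\log n+O(1)$. Hence $\risk=O_P(1)$ for all $|\theta_0|<1$.

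\section{Non-Ergodic Markov Data-Generating Models}\label{sec:nonerg}
We now drop recurrence and ask for bounds that hold at each sample size. First, consider chains on $k\ge2$ states. Let $\edges$ be a set of permitted transitions, with at least one out of each state, and let $\Theta$ consist of all stochastic matrices that vanish outside $\edges$. Without structural knowledge, $|\edges|=k^2$. The log-likelihood is not comparable to a quadratic near the boundary of $\Theta$. We therefore apply Propositions~\ref{prop:contract} and~\ref{prop:transfer} directly, and compare trajectories through their transition counts.

\begin{theorem}\label{thm:finite}
Let $\mathcal F$ be contractible, and let the prior have independent Dirichlet rows with parameters in $[1,\bar a]$. For every $\theta_0\in\Theta$, initial distribution, $n\ge1$, $\alpha>0$ and $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,
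\[
\max\{\risk,D(\bar\theta)\}\le C\Big\{\Big(1+\frac{\bar a}\alpha\Big)|\edges|+k\log\log\frac{3k}\epsilon+\log\frac1\epsilon\Big\},
\]
where $\bar\theta=\int\theta\,d\vb$. The right-hand side is at most $C\{(1+\bar a/\alpha)k^2+\log(1/\epsilon)\}$.
\end{theorem}

The chain may be reducible or periodic, and its transition probabilities may be arbitrarily small. The loss used in~\cite{BKW} is the R\'enyi divergence rate $R(\theta)=-2\log\varrho$, where $\varrho$ is the spectral radius of the matrix $(\sqrt{\theta_{xy}\theta_{0,xy}})$. It is controlled by our loss.

\begin{corollary}\label{cor:rate}
If $n\ge2k$, then $nR(\theta)\le4D(\theta)+18k$ for all $\theta$. Consequently, with $\alpha=\bar a=1$ and $\xi\in(0,1)$, we have $P(R(\bar\theta)>\xi)\le\epsilon$ as soon as $n\ge C\{k^2+\log(1/\epsilon)\}/\xi$.
\end{corollary}

The sufficient length in~\cite[Theorem 2.1]{BKW} has order $\{|\edges|\log(|\edges|/\xi)+\log(1/\epsilon)\}/\xi$. For the complete graph, even $k$, and small $\xi$ and $\epsilon$, their Theorem 3.1 shows that every estimator needs $n\ge c\{k^2+\log(1/\epsilon)\}/\xi$. Corollary~\ref{cor:rate} thus determines the minimax trajectory length in that setting up to a universal constant.

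The same proof covers birth-death chains, including null recurrent and transient ones.

\begin{proposition}\label{prop:bd}
Consider the chain on $\{0,\dots,K\}$ with $K\ge2$, or on the nonnegative integers, that reflects at the boundary and otherwise moves up or down with probabilities $\theta$ and $1-\theta$. Let the prior be Beta with parameters in $[1,\bar a]$, and let $\mathcal F$ be contractible or the Beta family. For every $\theta_0\in[0,1]$, initial distribution and $n\ge1$, with probability at least $1-\epsilon$,
\[
\risk\le96+24\bar a/\alpha+4\log(2/\epsilon).
\]
\end{proposition}

Next, consider the linear model in $\mathbb R^m$,
\begin{equation}\label{eq:lin}
X_0=0,\qquad X_i=\theta_0X_{i-1}+W_i,
\end{equation}
where the $W_i$ are independent standard Gaussian vectors and $\Theta$ is a convex set of $m\times m$ matrices with nonempty interior.

\begin{theorem}\label{thm:lin}
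In the model~\eqref{eq:lin}, suppose that case (a) of Theorem~\ref{thm:main} applies. Each of the following holds with probability at least $1-\epsilon$.
\begin{enumerate}
\item[(i)] If $m=1$ and $n\ge2$, then, whatever the value of $\theta_0$,
\[
\risk\le C\{1+\log(1/\epsilon)+(1+b)/\alpha\}.
\]
\item[(ii)] If $n>4m^2$ and $\theta_0$ has spectral radius at most $e^{g/n}$, where $g\ge0$, then
\[
\risk\le Cm^2\{m\log(2m)+g+\log(1/\epsilon)\}+C(m^2+b)/\alpha .
\]
\end{enumerate}
\end{theorem}

With $g=0$, part (ii) covers all non-explosive matrices, whatever their Jordan structure. Part (i) is out of reach of~\cite[Theorem 2.1]{BRH} for any choice of $\rho_n$. Indeed, if $|\theta_0|>1$ and $\bar\pi<\infty$, the conditions of that theorem and the Donsker-Varadhan formula force
\[
2n\epsilon_n\ge-\log\int e^{-\E r_n(\theta)}\pi(d\theta)\ge n\log|\theta_0|-O(1),
\]
because $\E r_n(\theta)\ge\frac12\theta_0^{2(n-2)}(\theta-\theta_0)^2$. The resulting bound grows linearly in $n$, whereas the risk stays bounded.

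\section{Lower Bounds}\label{sec:lower}
The term $g$ in Theorem~\ref{thm:lin}(ii) is necessary already for $m=2$. With a repeated explosive eigenvalue, the trajectory escapes in a random direction. This degeneracy is known to make least squares inconsistent~\cite{PM,SR}. In our setting, it means that a second trajectory is informative about different directions of the parameter.

\begin{theorem}\label{thm:lower}
There is a universal $g_0$ with the following property. Let $m=2$ and $g_0\le g\le n$ in~\eqref{eq:lin}. For every data-dependent distribution $\hat\rho$ on $2\times2$ matrices, there is $\theta_0$ with $\|\theta_0\|\le e^{g/n}$ such that $P(\int D\,d\hat\rho\ge g/28)\ge1/2$.
\end{theorem}

At a fixed confidence level, the minimax risk over this class therefore has order $g$. VB with the uniform prior on $\{\|\theta\|\le e\}$ and a contractible family attains it without knowing $g$. In this example $d=4$, $\kappa=2$ and $b=0$, and the proof of Theorem~\ref{thm:lin} gives $\Gamma_n\le Cg$ with probability $0.9$. Hence $\Gamma_n$ in~\eqref{eq:main} cannot be replaced by any sublinear function of it.

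Our last result concerns the identifiability conditions of Theorem~\ref{thm:rec}.

\begin{proposition}\label{prop:log}
For each large $n$, there is a model of independent observations, satisfying Assumption~\ref{ass:lip} with $\Theta=[0,1]$ and $M\equiv2$, in which every data-dependent $\hat\rho$ has $P(\int D\,d\hat\rho\ge c\log n)\ge1/2$ for some $\theta_0$.
\end{proposition}

\section{Conclusion}
In the Markov models considered here, the R\'enyi risk of VB is governed by the dimension and by the chance that a second trajectory is as informative as the first. This gives the parametric rate well beyond mixing chains, and the minimax rate for finite chains. Several questions remain. Unlike~\cite{BRH,KA}, we have not treated misspecified models. We do not claim that the dependence on $\kappa$ in Theorem~\ref{thm:main} or on $m$ in Theorem~\ref{thm:lin} is optimal. We also do not know whether the term $k\log\log(3k/\epsilon)$, which matters only for sparse graphs, is needed in Theorem~\ref{thm:finite}.

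\appendix
\section{Results Related to Markov Chains}\label{app:markov}
We use two published results. Chen~\cite{Chen} proved that a Harris recurrent chain with invariant measure $q$ admits a deterministic sequence $a_n\to\infty$ with the following property. For every initial distribution and every finite $f\ge0$ with $0<\int f\,dq<\infty$,
\begin{equation}\label{eq:chen}
\lim_{L\to\infty}\liminf_{n\to\infty}P\Big(\frac{a_n}L\le\sum_{i=1}^nf(X_{i-1})\le La_n\Big)=1 .
\end{equation}
For positive Harris or stationary ergodic chains, the ergodic theorem gives~\eqref{eq:chen} with $a_n=n$.

Norris, Peres and Zhai~\cite[Proposition 1.1]{NPZ} proved that, in any chain on $k$ states, the first visit time $\tau$ of a given state satisfies $P(\tau=t)\le k/t$ for $t>k$. The bound is trivial for $1\le t\le k$. We deduce that the number of visits to a state is either zero or of a deterministic order.

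\begin{lemma}\label{lem:visits}
In a chain on $k$ states, let $N_x=\#\{0\le i<n:X_i=x\}$. There is a deterministic $\mu_x>0$ such that, for $0<\delta\le1/2$,
\[
P\big(N_x>0,\ N_x\notin[\delta^2\mu_x,\mu_x/\delta]\big)\le(2k+5)\delta .
\]
\end{lemma}
\begin{proof}
For the chain started at $x$, let $N^{(h)}$ count the visits to $x$ at times $0,\dots,h-1$, and let $G(h)$ be its mean. Put $\mu_x=G(n)$. By the strong Markov property, any window of $h$ times contains at most $G(h)$ visits on average, whatever the initial distribution. Thus $P(N_x>\mu_x/\delta)\le\delta$. With $h=\lceil\delta n\rceil$, we also get $\mu_x\le\lceil n/h\rceil G(h)\le2G(h)/\delta$.

Let $\sigma_1,\sigma_2,\dots$ be independent copies of the return time to $x$, truncated at $h$. Then $N^{(h)}$ is distributed as the first $l$ with $\sigma_1+\dots+\sigma_l\ge h$. Wald's identity gives $G(h)\E\sigma_1\le2h$. By Markov's inequality,
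\[
P(N^{(h)}\le\delta^2\mu_x)\le\delta^2\mu_x\E\sigma_1/h\le2\delta^2\mu_x/G(h)\le4\delta .
\]
If $\tau$ is the first visit time of $x$, it follows that $P(\tau\le n-h,\ N_x\le\delta^2\mu_x)\le4\delta$. Finally, $P(n-h<\tau<n)\le k(h-1)/(n-h+1)\le2k\delta$.
\end{proof}

\section{Auxiliary Inequalities}
\begin{lemma}\label{lem:chain}
Under Assumption~\ref{ass:canon}, let $\Xi=\sup_\theta\{|Z_n(\theta)|-\|\theta-\theta_0\|_{V_n}^2/(2\kappa)\}\ge0$. There is a universal $c_0$ such that, for each deterministic $W\succ0$,
\[
\E\big[e^{\Xi/(c_0\kappa)}\mathbf 1_F\big]\le2e^{d/2},\qquad F=\{W/2\preceq V_n\preceq2W\}.
\]
\end{lemma}
\begin{proof}
Assumption~\ref{ass:canon} and Chernoff's bound give
\[
P\big(|Z_n(\theta)-Z_n(\theta')|\mathbf 1_F>z\big)\le2\exp\{-z^2/(4\|\theta-\theta'\|_W^2)\}.
\]
Apply Dudley's tail inequality~\cite[Theorem 8.1.6]{Ver} to this sub-Gaussian process on $\Theta\cap\{\|\theta-\theta_0\|_W\le R\}$, whose entropy integral is at most $CR\sqrt d$. With probability at least $1-2e^{-v^2}$, the supremum of $|Z_n|\mathbf 1_F$ over this set is at most $CR(\sqrt d+v)$.

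For $t\ge0$ and $j=0,1,\dots$, take $R_j=2^j\kappa\sqrt{d+t}$ and $v_j^2=t+j+2$. The failure probabilities sum to less than $e^{-t}$, and the $j$th bound is at most $C2^j\sqrt{j+1}\,\kappa(d+t)$. On $F$, if $j\ge1$ and $\|\theta-\theta_0\|_W>R_{j-1}$, then $\|\theta-\theta_0\|^2_{V_n}/(2\kappa)\ge4^j\kappa(d+t)/16$. Since $C2^j\sqrt{j+1}-4^j/16$ is bounded above in $j$,
\[
P\big(F\cap\{\Xi>C_1\kappa(d+t)\}\big)\le e^{-t}
\]
for a universal $C_1$. Integrating this tail proves the claim with $c_0=2C_1$.
\end{proof}

\begin{lemma}\label{lem:tri}
Let $\varphi(u,v)=u\log(u/v)-u+v$ for $u,v\ge0$, with $\varphi(0,v)=v$. Then $\varphi(u,v)\ge(\sqrt u-\sqrt v)^2$. If $0\le u'\le4u$, then
\[
\varphi(u',v)\le4\varphi(u,v)+12(\sqrt u-\sqrt{u'})^2 .
\]
\end{lemma}
\begin{proof}
The first claim follows from $\log\sqrt{v/u}\le\sqrt{v/u}-1$. For the second, we may assume $u,v>0$. With $s=\log(v/u)$,
\[
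\varphi(u',v)=\varphi(u',u)+\varphi(u,v)+(u-u')s,\qquad\varphi(u,v)=u(e^s-1-s).
\]
For $w\ge-1$, convex duality gives $ws-(e^s-1-s)\le(1+w)\log(1+w)-w\le w^2$. Taking $w=(u-u')/(3u)$ yields $(u-u')s\le3\varphi(u,v)+(u-u')^2/(3u)$. Conclude with $\varphi(u',u)\le(u-u')^2/u\le9(\sqrt u-\sqrt{u'})^2$.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $Q$ be the squared norm of a Gaussian vector, not necessarily centered, with $\E Q>0$. Then $\E e^{-sQ}\le(1+2s\E Q)^{-1/2}$ for $s\ge0$, and $P(Q\le\delta\E Q)\le\sqrt{e\delta}$ for $\delta>0$.
\end{lemma}
\begin{proof}
Rotate so that the coordinates are independent $N(\mu_i,\sigma_i^2)$. Coordinate $i$ contributes the factor
\[
(1+2s\sigma_i^2)^{-1/2}\exp\{-s\mu_i^2/(1+2s\sigma_i^2)\}\le(1+2s\sigma_i^2+2s\mu_i^2)^{-1/2}.
\]
Multiplying proves the first claim. Chernoff's bound with $s=1/(2\delta\E Q)$ proves the second.
\end{proof}

\begin{lemma}\label{lem:power}
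If an $m\times m$ matrix $H$ has eigenvalues $\lambda_1,\dots,\lambda_m$ of modulus at most $\varrho$, then
\[
H^j=\sum_{i=0}^{\min(j,m-1)}\gamma_{ji}\prod_{l=1}^i(H-\lambda_lI),\qquad|\gamma_{ji}|\le\binom ji\varrho^{j-i}.
\]
\end{lemma}
\begin{proof}
Apply Newton's interpolation formula to $z^j$ at the eigenvalues, and use the Cayley-Hamilton theorem. The divided difference $\gamma_{ji}$ is the sum of the $\binom ji$ monomials of degree $j-i$ in $\lambda_1,\dots,\lambda_{i+1}$.
\end{proof}

\section{Proofs of Main Results}
\subsection{Proofs of Propositions~\ref{prop:contract} and~\ref{prop:transfer}}
Let $f$ be the density of $\vb$. Its push-forward $\rho$ under $T$ belongs to $\mathcal F$ and has density $s^{-d}f(\theta)$ at $T\theta$. Hence
\[
\KL(\rho,\pi)=\int\log\frac{s^{-d}f(\theta)}{\pi(T\theta)}\,\vb(d\theta)\le\KL(\vb,\pi)+d\log(1/s)+b .
\]
Compare $\vb$ with $\rho$ in~\eqref{eq:vb} and cancel the finite term $\KL(\vb,\pi)$. This proves Proposition~\ref{prop:contract}. Proposition~\ref{prop:transfer} follows from
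\[
\E e^{-r_n(\theta)/2}\ge P(A)\E[e^{-r_n(\theta)/2}\mid A]\ge P(A)e^{-\E[r_n(\theta)\mid A]/2}.
\]
\qed

\subsection{Proof of Theorem~\ref{thm:main}}
\textit{Part 1: Fluctuations of both trajectories.}
Condition on $X'$ and apply Lemma~\ref{lem:chain} with $W=V_n(X')$. Since $\sim$ is symmetric,
\[
\E\big[e^{\Xi(X')/(c_0\kappa)}\mathbf 1\{X\sim X'\}\big]=\E\big[e^{\Xi(X)/(c_0\kappa)}\mathbf 1\{X\sim X'\}\big]\le2e^{d/2}.
\]
For $\omega$ with $\Gamma_n(\omega)<\infty$, let $\bar\Xi(\omega)=\E[\Xi(X')\mid X'\sim\omega]$. Integrate over $X'$ first in both expectations, using Jensen's inequality in the left one. This gives
\[
\E\big[e^{Y/(c_0\kappa)-\Gamma_n}\mathbf 1\{\Gamma_n<\infty\}\big]\le2e^{d/2}\qquad\text{for }Y=\Xi(X)\text{ and }Y=\bar\Xi(X).
\]
By Markov's inequality, with probability at least $1-\epsilon$, either $\Gamma_n=\infty$ or
\begin{equation}\label{eq:xi}
\max(\Xi,\bar\Xi)\le c_0\kappa\{d/2+\Gamma_n+\log(4/\epsilon)\}.
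\end{equation}
Fix a trajectory with $\Gamma_n<\infty$ that satisfies~\eqref{eq:xi}. It lies in $\Omega_\kappa$.

\textit{Part 2: Concentration in the observed norm.}
Let $\psi(\theta)=\|\theta-\theta_0\|_{V_n}^2/(2\kappa)$. On $\Omega_\kappa$,
\begin{equation}\label{eq:bracket}
\psi-\Xi\le r_n\le4\kappa^2\psi+\Xi .
\end{equation}
In particular, $r_n$ is bounded below and $\int\psi\,d\vb<\infty$. We claim that
\begin{equation}\label{eq:psi}
\int\psi\,d\vb\le4\Xi+\frac2\alpha\{d\log(4\kappa)+\mathcal C_n\}.
\end{equation}
In case (a), take $\theta_*=\theta_0$ and $s=1/(4\kappa)$, so that $r_n\circ T\le\psi/4+\Xi$. Proposition~\ref{prop:contract} gives $\frac34\int\psi\,d\vb\le2\Xi+\{d\log(4\kappa)+b\}/\alpha$, which implies~\eqref{eq:psi}.

In case (b), \eqref{eq:vb} and~\eqref{eq:bracket} give, for each $\rho\in\mathcal F$,
\[
\alpha\int\psi\,d\vb+\KL(\vb,\pi)\le2\alpha\Xi+2\alpha\kappa\int\|\theta-\theta_0\|_{V_n}^2\rho(d\theta)+\KL(\rho,\pi).
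\]
The Donsker-Varadhan formula and a Gaussian integral give
\[
-\frac\alpha2\int\psi\,d\vb-\KL(\vb,\pi)\le\log\int e^{-\alpha\psi/2}d\pi\le\log\bar\pi+d\log(4\kappa)-\frac12\log\det(\alpha V_n).
\]
Adding these inequalities and minimizing over $\rho$ proves~\eqref{eq:psi}.

\textit{Part 3: Passing to the R\'enyi divergence.}
Apply Proposition~\ref{prop:transfer} to $A=\{\omega':\omega'\sim X\}$. Each $\omega'\in A$ satisfies its own version of~\eqref{eq:bracket}, and $V_n(\omega')\preceq2V_n(X)$. Therefore
\[
D(\theta)\le2\Gamma_n+8\kappa^2\psi(\theta)+\bar\Xi\quad\text{for all }\theta.
\]
Integrate against $\vb$, and insert~\eqref{eq:psi} and~\eqref{eq:xi}. \qed

\subsection{Proof of Proposition~\ref{prop:cost}}
On the stated event, $H=G^{-1/2}V_nG^{-1/2}$ lies in the operator-norm ball of radius $L$ of a $p$-dimensional space. This ball is covered by $J\le(1+4L)^p\le(5L)^p$ balls of radius $1/2$. If $H,H'\succeq I$ lie in the same small ball, then $H'\preceq H+I\preceq2H$, and likewise $H\preceq2H'$. The event thus splits into at most $J$ cells, within each of which all trajectories are related by $\sim$. Cells of probability less than $\eta/J$ have total probability at most $\eta$. On the other cells, $\Gamma_n\le\log(J/\eta)$. \qed

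\subsection{Proof of Theorem~\ref{thm:rec}}
Let $\ell_\theta(x,y)=\log\{p_{\theta_0}(y|x)/p_\theta(y|x)\}$, $M_i=M(X_{i-1},X_i)$ and $B_i=B(X_{i-1})$. Write $\E_{i-1}$ for expectation given the past at time $i-1$. Define
\[
K_n(\theta)=\sum_{i=0}^n\E_{i-1}\ell_\theta(X_{i-1},X_i),\qquad v_n=\sum_{i=0}^n(2M_i^2+3B_i),\qquad V_n=v_nI .
\]

\textit{Part 1: Verifying Assumption~\ref{ass:canon}.}
Both $K_n$ and $Z_n=r_n-K_n$ are Lipschitz. The martingale increments $\xi_i$ of $Z_n(\theta)-Z_n(\theta')$ satisfy
\[
\xi_i^2+\E_{i-1}\xi_i^2\le(2M_i^2+3B_i)|\theta-\theta'|^2.
\]
As in~\cite{BT}, the inequality $e^{z-z^2/2}\le1+z+z^2/2$ gives $\E_{i-1}\exp\{\lambda\xi_i-\frac{\lambda^2}2(\xi_i^2+\E_{i-1}\xi_i^2)\}\le1$. Iterating over $i$ proves the assumption.

\textit{Part 2: Bounding $K_n$.}
We have $\E_{i-1}e^{-\ell_\theta}=1$ and, for all real $z$,
\[
\tfrac13\min(z^2,1)\le z+e^{-z}-1\le\tfrac12z^2(1+e^{-z}).
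\]
The upper bound gives $K_n(\theta)\le|\theta-\theta_0|^2\sum_iB_i\le v_n|\theta-\theta_0|^2$.

For the lower bound, let $\Delta$ be the diameter of $\Theta$. Let $\mathcal T$ be the closure of $\{(s,u):s>0,\ |u|=1,\ \theta_0+su\in\Theta\}$, a compact set. Define
\[
f_{s,u}=\min\{\ell_{\theta_0+su}^2/s^2,\Delta^{-2}\}\quad(s>0),\qquad f_{0,u}=\min\{(u^\top\nabla\ell_{\theta_0})^2,\Delta^{-2}\}.
\]
For almost every $(x,y)$ this is continuous on $\mathcal T$. By (i) and (ii), each $f_{s,u}$ has positive integral under $q(dx)p_{\theta_0}(y|x)dy$. We now use Wald's compactness argument. By monotone convergence, each point of $\mathcal T$ has a neighborhood $U$ for which
\[
w_U(x)=\int\inf_{(s,u)\in U,\,s>0}f_{s,u}(x,y)\,p_{\theta_0}(y|x)\,dy\le B(x)
\]
has positive $q$-integral. Choose a finite subcover $U_1,\dots,U_J$. Then, for all $\theta$,
\[
K_n(\theta)\ge\frac13|\theta-\theta_0|^2\min_{j\le J}\sum_{i=1}^nw_{U_j}(X_{i-1}).
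\]

\textit{Part 3: Bounding the replication cost.}
Stopping just before the predictable sum $\sum B_i$ exceeds $t$ gives $P(\sum M_i^2>z)\le t/z+P(\sum B_i>t)$. Apply~\eqref{eq:chen} to $B$ and to each $w_{U_j}$. For every $\eta>0$, there is then $L\ge1$ such that, for all large $n$, with probability at least $1-\eta$,
\[
\frac{a_n}L\le\frac{K_n(\theta)}{|\theta-\theta_0|^2}\le v_n\le La_n\quad\text{for all }\theta\ne\theta_0 .
\]
This event is contained in $\Omega_\kappa$ for $\kappa=L^2$. On it, (iii) bounds $\mathcal C_n$ above by a constant. Proposition~\ref{prop:cost}, with $p=1$ and $G=(a_n/L)I$, gives $\Gamma_n\le\log(5L^2/\eta)$ with probability at least $1-2\eta$. By Theorem~\ref{thm:main} with $\epsilon=\eta$, the risk is bounded by a constant independent of $n$ with probability at least $1-4\eta$. \qed

\subsection{Proofs of Theorem~\ref{thm:finite} and Proposition~\ref{prop:bd}}
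Let $N_{xy}$ count the transitions from $x$ to $y$, and let $N_x=\sum_yN_{xy}$. Put $\hat\theta_{xy}=N_{xy}/N_x$, with a uniform row on the permitted transitions if $N_x=0$. Almost surely,
\[
r_n(\theta)=\psi(\theta)-\psi(\theta_0),\qquad\psi(\theta)=\sum_{(x,y)\in\edges}N_x\,\varphi(\hat\theta_{xy},\theta_{xy}).
\]
The function $\psi$ is convex and nonnegative, and it vanishes at $\hat\theta$.

\textit{Part 1: Contraction.}
Take $T\theta=(\theta+\hat\theta)/2$. Then $\psi\circ T\le\psi/2$ and $\pi(T\theta)\ge2^{-(\bar a-1)|\edges|}\pi(\theta)$. Since $d\le|\edges|$, Jensen's inequality and Proposition~\ref{prop:contract} give
\begin{equation}\label{eq:f1}
\psi(\bar\theta)\le\int\psi\,d\vb\le(2\log2)\,\bar a|\edges|/\alpha .
\end{equation}

\textit{Part 2: Cells of similar trajectories.}
Let $\nu_x$ be the largest power of two not exceeding $N_x$, with $\nu_x=0$ if $N_x=0$. Put $z_{xy}=\lfloor(2\nu_x\hat\theta_{xy})^{1/2}\rfloor$, and note that $z_{xy}=0$ exactly when $N_{xy}=0$. Partition the trajectories of positive probability into cells according to the value of $(\nu,z)$.

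Take two trajectories in one cell, and mark the second by primes. In each row with $\nu_x>0$,
\[
N_x'\le2\nu_x\le2N_x,\qquad\hat\theta'_{xy}\le4\hat\theta_{xy},\qquad2\nu_x\Big(\sqrt{\hat\theta'_{xy}}-\sqrt{\hat\theta_{xy}}\Big)^2\le1 .
\]
Lemma~\ref{lem:tri} therefore gives
\begin{equation}\label{eq:f2}
r_n'(\theta)\le\psi'(\theta)\le8\psi(\theta)+12|\edges|\quad\text{for all }\theta.
\end{equation}
Let $A_X$ be the cell of $X$. By Proposition~\ref{prop:transfer}, \eqref{eq:f1} and~\eqref{eq:f2},
\begin{equation}\label{eq:f3}
\max\{\risk,D(\bar\theta)\}\le2\log\{1/P(A_X)\}+12(1+\bar a/\alpha)|\edges| .
\end{equation}

\textit{Part 3: Probabilities of the cells.}
For a cell $A$, let $\zeta_{xy}=z_{xy}-\lfloor(2\nu_x\theta_{0,xy})^{1/2}\rfloor$. Given $\nu$, the integer vector $\zeta$ determines the cell. By Lemma~\ref{lem:tri}, every trajectory in $A$ satisfies
\[
\psi'(\theta_0)\ge\sum_{(x,y)\in\edges}\nu_x\Big(\sqrt{\hat\theta'_{xy}}-\sqrt{\theta_{0,xy}}\Big)^2\ge\frac{|\zeta|^2}4-\frac{|\edges|}2 .
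\]
Let $\theta_A$ be the value of $\hat\theta$ at one fixed trajectory in $A$. By~\eqref{eq:f2}, $\psi'(\theta_A)\le12|\edges|$ throughout $A$. Thus $-r_n(\theta_A)\ge|\zeta|^2/4-13|\edges|$ on $A$. Since $\theta_A$ is deterministic, $\E e^{-r_n(\theta_A)}\le1$, and so
\[
P(A)\le\exp\{13|\edges|-|\zeta|^2/4\}.
\]
Let $\mathcal N$ be any deterministic finite set of values of $\nu$. Using $\sum_{j\in\mathbb Z}e^{-j^2/8}\le e^2$, we obtain
\[
\E\big[P(A_X)^{-1/2}\mathbf 1\{\nu\in\mathcal N\}\big]=\sum_{A:\,\nu\in\mathcal N}P(A)^{1/2}\le|\mathcal N|e^{9|\edges|}.
\]
By Markov's inequality and~\eqref{eq:f3}, with probability at least $P(\nu\in\mathcal N)-\eta$,
\begin{equation}\label{eq:f4}
\max\{\risk,D(\bar\theta)\}\le(48+12\bar a/\alpha)|\edges|+4\log(|\mathcal N|/\eta).
\end{equation}

\textit{Part 4: Choosing $\mathcal N$.}
Apply Lemma~\ref{lem:visits} to each state with $\delta=\epsilon/(10k^2)$. It gives a set $\mathcal N$ with $P(\nu\in\mathcal N)\ge1-\epsilon/2$ and $|\mathcal N|\le\{3\log_2(1/\delta)+3\}^k$. Taking $\eta=\epsilon/2$ in~\eqref{eq:f4} proves the first bound of Theorem~\ref{thm:finite}. The second follows from $k\log t\le k\log k+t$.

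Parts 1--3 use the model only through the form $r_n(\theta)=\sum N_{xy}\log(\theta_{0,xy}/\theta_{xy})$, with nonnegative integer counts. The birth-death likelihood has this form, with one row and two entries that count the upward and downward moves from interior states. Their total lies between $\lfloor n/2\rfloor$ and $n$, so $\nu$ takes at most two values. Then~\eqref{eq:f4} with $|\edges|=|\mathcal N|=2$ and $\eta=\epsilon$ proves Proposition~\ref{prop:bd} for contractible families. The Beta family contains the tempered posterior, so it gives the same $\vb$ as the family of all distributions. \qed

\subsection{Proof of Corollary~\ref{cor:rate}}
The matrix $H=(\sqrt{\theta_{xy}\theta_{0,xy}})$ is substochastic, and $e^{-D(\theta)/2}\le\|H^n\|_\infty$, the largest row sum of $H^n$. Let $h=\lfloor n/(2k)\rfloor\ge n/(4k)$. Lemma~\ref{lem:power}, applied to $H^h$ with $j=2k$, gives
\[
\|H^n\|_\infty\le\|(H^h)^{2k}\|_\infty\le\sum_{i<k}\binom{2k}i2^i\varrho^{h(2k-i)}\le9^k\varrho^{n/4}.
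\]
Taking logarithms yields $nR(\theta)\le4D(\theta)+8k\log9\le4D(\theta)+18k$. The second claim follows from Theorem~\ref{thm:finite}. \qed

\subsection{Proof of Theorem~\ref{thm:lin}}
Let $S=\sum_{i=1}^{n-1}X_iX_i^\top$, and define $V_n$ by $\|U\|_{V_n}^2=\operatorname{tr}(USU^\top)$. Then $r_n=K_n+Z_n$, where
\[
K_n(\theta)=\tfrac12\|\theta-\theta_0\|_{V_n}^2,\qquad Z_n(\theta)=-\sum_{i=1}^nW_i^\top(\theta-\theta_0)X_{i-1}.
\]
Assumption~\ref{ass:canon} holds with equality, and $\Omega_2=\{S\succ0\}$. By Theorem~\ref{thm:main} and Proposition~\ref{prop:cost}, with $p\le m^2$ and $\eta=\epsilon/3$, it suffices to bracket $S$ between multiples of a deterministic matrix.

For $m=1$, Lemma~\ref{lem:gauss} and Markov's inequality give $\eta^2/(4e)\le S/\E S\le2/\eta$ with probability at least $1-\eta$. This proves (i). For (ii), we use a block small-ball argument in the style of~\cite{Sim}.

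\textit{Part 1: Growth of the expected information.}
Write $A=\theta_0$ and
\[
G_t=\E\sum_{i=1}^tX_iX_i^\top=\sum_{s=0}^{t-1}(t-s)A^s(A^s)^\top .
\]
Let $h=\lfloor(n-1)/(4m^2)\rfloor\ge1$, so that $n-1\le8m^2h$. Write each $s\le n-2$ as $s=jh+l$, with $0\le l<h$ and $j<8m^2$. Apply Lemma~\ref{lem:power} to $A^h$ with $\varrho=e^{gh/n}\ge1$, and expand the products. This gives $A^{jh}=\sum_{i<m}c_{ji}A^{ih}$, where
\[
\sum_{i<m}|c_{ji}|\le\varrho^j\sum_{i<m}\binom ji2^i\le e^g(2j+1)^{m-1}\le\Lambda:=e^g(4m)^{2m}.
\]
Hence $|v^\top A^s|^2\le\Lambda^2\sum_{i<m}|v^\top A^{ih+l}|^2$ for every vector $v$. Summing over $j$ and $l$,
\[
\E S=G_{n-1}\preceq64m^4h\Lambda^2\sum_{s<mh}A^s(A^s)^\top\preceq64m^3\Lambda^2G_{2mh}.
\]
Put $\bar S=G_{2mh}^{-1/2}SG_{2mh}^{-1/2}$ and $u=128m^4\Lambda^2/\eta$. By Markov's inequality for the trace, $\|\bar S\|\le u$ with probability at least $1-\eta/2$.

\textit{Part 2: The smallest eigenvalue.}
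Split the times $1,\dots,4m^2h$ into $2m$ blocks of length $2mh$, and fix a unit vector $v$. Given the past, the contribution of a block to $v^\top\bar Sv$ is the squared norm of a Gaussian vector, and its mean is at least one. Applying Lemma~\ref{lem:gauss} to the blocks in turn gives $P(v^\top\bar Sv\le\delta)\le(e\delta)^m$.

Let $\delta=\eta^2/(144e^2u)$. The unit sphere has a net of mesh $\frac12\sqrt{\delta/u}$ with at most $(36u/\delta)^{m/2}$ points. All of them satisfy $|\bar S^{1/2}v|>\sqrt\delta$, except with probability at most $(36e^2u\delta)^{m/2}\le\eta/2$. Together with $\|\bar S\|\le u$, this gives $(\delta/4)I\preceq\bar S\preceq uI$ with probability at least $1-\eta$. Since
\[
\log(4u/\delta)\le C\{m\log(2m)+g+\log(1/\eta)\},
\]
part (ii) follows. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Put $\gamma=g/2$, $a=e^{\gamma/n}$ and $\tau=e^{-3\gamma/4}/n$. Draw the true matrix as $A=aI+\tau N$, where $N$ has independent standard Gaussian entries. Generate $X$ from $A$, and then draw $\hat A$ from $\hat\rho$. All limits below are as $\gamma\to\infty$, uniformly in $n\ge2\gamma$. The event $F=\{\|N\|\le\gamma\}$ has probability tending to one. Since $n\gamma\tau\le1/2$, on $F$ we have, for large $\gamma$ and $j\le n$,
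\[
\|A\|\le e^{g/n},\qquad\|A^j-a^jI\|\le a^j(e^{j\gamma\tau}-1)\le2\gamma e^{\gamma/4},\qquad\sigma_{\min}(A^j)\ge a^j/2 .
\]

\textit{Part 1: One direction is not learned.}
Let $Y=\sum_{s=1}^na^{-s}W_s$. Then
\[
X_t-a^tY=\sum_{s\le t}(A^{t-s}-a^{t-s}I)W_s-\sum_{t<s\le n}a^{t-s}W_s .
\]
Testing $S$ against a unit vector orthogonal to $Y$ gives $\lambda_{\min}(S)\le\sum_{t<n}|X_t-a^tY|^2$. On $F$, the conditional mean of this sum given $A$ is at most $8n^2\gamma^2e^{\gamma/2}=8\gamma^2e^{-\gamma}\tau^{-2}$. Thus $\lambda_{\min}(S)\le\tau^{-2}$ with probability tending to one.

Given $X$, the matrices $A$ and $\hat A$ are independent, and each row of $A$ is Gaussian with covariance $(S+\tau^{-2}I)^{-1}$. When $\lambda_{\min}(S)\le\tau^{-2}$, some unit linear functional of $A$ has conditional variance at least $\tau^2/2$. Then $|\hat A-A|\le\tau/\gamma$ has conditional probability at most $2/\gamma$. Hence $F\cap\{|\hat A-A|>\tau/\gamma\}$ has probability tending to one.

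\textit{Part 2: The loss detects the error.}
Fix $A$ and $\hat A$ in this event, and put $U=\hat A-A$. For a fresh trajectory generated from $A$, let $Q=\sum_i|UX_{i-1}|^2$ and $Z=\sum_iW_i^\top UX_{i-1}$. Then
\[
e^{-r_n(\hat A)/2}=e^{Z/2-Q/4}=\big(e^{3Z/4-9Q/32}\big)^{2/3}\big(e^{-3Q/16}\big)^{1/3}.
\]
The variable $e^{3Z/4-9Q/32}$ has mean one. H\"older's inequality and Lemma~\ref{lem:gauss} give $D(\hat A)\ge\frac13\log(1+\frac38\E Q)$. Moreover,
\[
\E Q\ge|U|^2\lambda_{\min}(G_{n-1})\ge\frac{\tau^2}{4\gamma^2}\sum_{1\le j\le n/\gamma}j\,a^{2(n-1-j)}\ge c\gamma^{-4}e^{\gamma/2}.
\]
Thus $D(\hat A)\ge\gamma/7=g/14$ for large $\gamma$.

Averaging over $A$ yields a matrix $\theta_0$ with $\|\theta_0\|\le e^{g/n}$ and $\E\hat\rho(D\ge g/14)\ge3/4$. Then $\hat\rho(D\ge g/14)\ge1/2$ with probability at least $1/2$, which proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:log}}
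Let $J=\lceil2\sqrt{n/\log n}\rceil$ and $t=1/(2J)$, and let $\phi_1,\dots,\phi_J$ be Rademacher functions on $[0,1]$. For $\theta\in[(j-1)/J,j/J]$, let $X_0$ be fixed and let $X_1,\dots,X_n$ be independent with density $1+\operatorname{dist}(\theta,\mathbb Z/J)\phi_j$. The log-density is $2$-Lipschitz in $\theta$.

The $J$ midpoints have densities $1+t\phi_j$. Each has KL divergence at most $t^2$ from the uniform density, and $nt^2\le(\log n)/16$. Their squared Hellinger distances $\int(\sqrt p-\sqrt{p'})^2$ from one another are at least $t^2/2$.

Draw $\hat\theta$ from $\hat\rho$ and select the nearest midpoint in Hellinger distance. By Fano's inequality, for large $n$ and some midpoint $\theta_0$, the selection is wrong with probability at least $1-(nt^2+\log2)/\log J\ge3/4$. The divergence $D_{1/2}$ is additive over independent observations and dominates the squared Hellinger distance. A wrong selection therefore implies $D(\hat\theta)\ge nt^2/8\ge c\log n$. Conclude as in the last paragraph of the previous proof. \qed

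\begin{thebibliography}{99}
\bibitem{AR} P. Alquier and J. Ridgway. Concentration of tempered posteriors and of their variational approximations. \emph{Ann. Statist.} 48 (2020).
\bibitem{BRH} I. Banerjee, V. A. Rao and H. Honnappa. PAC-Bayes bounds on variational tempered posteriors for Markov models. arXiv:2101.05197 (2021).
\bibitem{BKW} E. Bensimon, A. Kontorovich and G. Wolfer. Mixing-agnostic estimation of Markov chains. arXiv:2612.27428 (2026).
\bibitem{BT} B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. \emph{Ann. Appl. Probab.} 18 (2008).
\bibitem{BPY} A. Bhattacharya, D. Pati and Y. Yang. Bayesian fractional posteriors. \emph{Ann. Statist.} 47 (2019).
\bibitem{BM} S. Bobkov and M. Madiman. The entropy per coordinate of a random vector is highly constrained under convexity conditions. \emph{IEEE Trans. Inform. Theory} 57 (2011).
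\bibitem{Chen} X. Chen. How often does a Harris recurrent Markov chain recur? \emph{Ann. Probab.} 27 (1999), 1324--1346.
\bibitem{dlP} V. H. de la Pe\~na, M. J. Klass and T. L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Ann. Probab.} 32 (2004).
\bibitem{KA} E. M. Khribch and P. Alquier. Convergence of statistical estimators via mutual information bounds. arXiv:2412.18539.
\bibitem{Nembe} J. Nemb\'e. Minimum description length estimation for stochastic processes: resolvability on path space. arXiv:2612.45173.
\bibitem{NPZ} J. Norris, Y. Peres and A. Zhai. Surprise probabilities in Markov chains. \emph{Combin. Probab. Comput.} 26 (2017); arXiv:1408.0822.
\bibitem{PM} P. C. B. Phillips and T. Magdalinos. Inconsistent VAR regression with common explosive roots. \emph{Econometric Theory} 29 (2013).
\bibitem{SR} T. Sarkar and A. Rakhlin. Near optimal finite time identification of arbitrary linear dynamical systems. \emph{ICML} (2019).
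\bibitem{Sim} M. Simchowitz, H. Mania, S. Tu, M. I. Jordan and B. Recht. Learning without mixing: towards a sharp analysis of linear system identification. \emph{COLT} (2018).
\bibitem{Spok} V. Spokoiny. Parametric estimation. Finite sample theory. \emph{Ann. Statist.} 40 (2012).
\bibitem{vEH} T. van Erven and P. Harremo\"es. R\'enyi divergence and Kullback-Leibler divergence. \emph{IEEE Trans. Inform. Theory} 60 (2014).
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{WB} Y. Wang and D. M. Blei. Frequentist consistency of variational Bayes. \emph{J. Amer. Statist. Assoc.} 114 (2019).
\bibitem{YPB} Y. Yang, D. Pati and A. Bhattacharya. $\alpha$-variational inference with statistical guarantees. \emph{Ann. Statist.} 48 (2020).
\bibitem{ZG} F. Zhang and C. Gao. Convergence rates of variational posterior distributions. \emph{Ann. Statist.} 48 (2020).
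\end{thebibliography}
\end{document}
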